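**Letter**

Claude

*Autonomous unpublished manuscript*

# A Sharp 1/ln k Barrier for Forward-Backward Nash Equilibrium Seeking With Uncoordinated Step-Sizes Over Random Graphs

Dear Editor,

This letter determines how far the step-size rule of the distributed stochastic forward-backward (DSFB) algorithm of Ma, Qiu, Yu and Lan [1] can be relaxed when each player follows its own deterministic schedule. We consider strongly monotone Lipschitz games, i.i.d. graphs with a strongly connected mean, a consensus gain $c$ above an explicit threshold, and step-sizes at most $1/(4c)$. In this setting, the iterates converge to the Nash equilibrium (NE) in mean square whenever each player's step-sizes have an infinite sum. They also converge almost surely if the step-sizes are $O(1/\ln k)$, and this order cannot be improved. Given any nonincreasing bound that is not $O(1/\ln k)$, we construct schedules below it that converge in mean square in a quadratic game, although with probability one the play hits the boundary of the strategy set infinitely often. The construction works on every connected network of at least three players with equally weighted, independently failing links.

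In distributed NE seeking, each player estimates the strategies of the others by averaging with its neighbors. Random communication was treated through gossip in [2], [3]. In [1], general i.i.d. weight-balanced graphs are allowed, all players share one nonincreasing, square-summable step-size, and the squared error is bounded by $O(k^{-\alpha})$ with $\alpha<1/2$. On deterministic graphs, fixed step-sizes give linear convergence [4]–[6].

Player-specific step-sizes have been obtained from local update counters [2], [3], chosen from a prescribed range [7], or taken to be different constants [8], [9]. In all these cases the players' step-sizes have bounded ratios. Arbitrarily different update rates are known to be harmless for contractions in a block maximum norm [10], a property that decentralized gradient descent inherits from the strong convexity of its local costs [11]. In a game, a player's partial gradient need not be monotone in the full profile, so that argument does not apply. We know of no earlier convergence result for the DSFB algorithm with unrestricted step-size ratios.

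Our contributions are the following. First, we prove an almost sure error bound of the form $\exp(-\gamma_1S(k)+\gamma_2a_k\ln k)$, where $S(k)$ counts the rounds of progress made by all players and $a_k$ bounds the step-sizes. Weight balance is not needed. Second, we show that both terms of the exponent are necessary up to constant factors. The second term produces the $1/\ln k$ barrier. Third, for power-law schedules such as those of [1], we replace the polynomial rate by a stretched-exponential one with the optimal power of $k$. The upper bounds require a larger gain than [1] does, whereas the counterexample holds however large the gain is.

**Problem formulation:** Player $i\in\{1,\dots,N\}$, $N\ge2$, minimizes $J_i(x_i,x_{-i})$ over $x_i\in\mathcal X_i\subset\mathbb R^{n_i}$. Let $n=\sum_in_i$, $F_i=\nabla_{x_i}J_i$ and $F=\mathrm{col}(F_1,\dots,F_N)$.

*Assumption 1:* Each $\mathcal X_i$ is nonempty, closed and convex. The map $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$.

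The game then has a unique NE $x^*$, characterized by $\langle F_i(x^*),y-x_i^*\rangle\ge0$ for all $i$ and $y\in\mathcal X_i$.

*Assumption 2:* The weight matrices $W_k=[w_{ij}(k)]$ are i.i.d. and nonnegative, with unit row sums. Their mean $\bar W=[\bar w_{ij}]$ is irreducible.

This is weaker than [1, Assumption 3]. Let $\mathcal F_k=\sigma(W_0,\dots,W_{k-1})$. For the Markov chain with transition matrix $\bar W$, let $\pi$ be the stationary distribution and $H_{ij}$ the mean hitting time of $j$ from $i$, with $H_{jj}=0$. First-step analysis and the formula for mean return times give

$$\sum_l\bar w_{il}H_{lj}-H_{ij}=\frac{\mathbf 1_{\{i=j\}}}{\pi_j}-1.\tag{1}$$

Put $H=1+\max_{i,j}H_{ij}$ and $\bar\pi=\max_j\pi_j$. By (1), $1/\pi_j\le H$, and hence $\bar\pi H\ge1$.

The counterexample uses a further condition.

*Assumption 3:* $N\ge3$, and for some $w\in(0,1/2]$ and $q>0$, $W_k$ equals each of $I$, $W^{12}$ and $W^{13}$ with probability at least $q$. Here $W^{1j}$ has $w_{1j}=w_{j1}=w$ and no other nonzero off-diagonal entries.

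*Remark 1:* Take a connected undirected graph with $N\ge3$ nodes and maximum degree at most $1/w$. Let every link have weight $w$ and fail independently with a probability in $(0,1)$. Such a graph contains a path on three nodes, so Assumptions 2 and 3 hold after relabeling.

*Problem 1:* Find the largest order of step-sizes for which the DSFB algorithm converges almost surely without coordination between the players' schedules.

We use one published inequality.

*Lemma 1 ([12, Proposition 2.1]):* If $m\ge2$, $X,Y\in L^m$ and $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_m^2\le\|X\|_m^2+(m-1)\|Y\|_m^2$.

**Main results:** Player $i$ stores $x^i\in\mathbb R^n$, whose $i$th block is its own strategy. Let $R_i$ embed $\mathbb R^{n_i}$ as the $i$th block, and let $\Pi_i$ project that block onto $\mathcal X_i$ while leaving the others unchanged. From deterministic initial values with $x_i^i(0)\in\mathcal X_i$, the algorithm is

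$$x^i(k+1)=\Pi_i\Big[x^i(k)-\alpha_{k,i}\Big(R_iF_i(x^i(k))+c\sum_lw_{il}(k)\big(x^i(k)-x^l(k)\big)\Big)\Big].\tag{2}$$

This is [1, Algorithm 1] with $\alpha_k$ replaced by $\alpha_{k,i}$. Throughout, the step-sizes are deterministic and

$$0\le\alpha_{k,i}\le a_k\le\frac1{4c},\qquad a_k\text{ positive and nonincreasing}.\tag{3}$$

The schedules themselves need not be monotone. Write $\beta_{k,i}=c\alpha_{k,i}$ and $e(k)=\max_i\|x^i(k)-x^*\|^2$.

We divide time into *epochs* $[t_s,t_{s+1})$. Here $t_0=0$, and $t_{s+1}$ is the least $t$ such that $\sum_{t_s\le k<t}\beta_{k,i}\ge1$ for all $i$, or $\infty$ if there is no such $t$. Let $S(k)=\max\{s:t_s\le k\}$. Then $S(k)\to\infty$ if and only if $\sum_k\alpha_{k,i}=\infty$ for every $i$. Every epoch, finite or not, has a *slow player* whose $\beta_{k,i}$ sum to at most $5/4$ over that epoch. Therefore

$$\frac45\sum_{t<k}\min_i\beta_{t,i}-1\le S(k)\le\min_i\sum_{t<k}\beta_{t,i}.\tag{4}$$

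For the upper bounds we assume

$$c\ge c_1:=130\,\bar\pi H^2\theta^2/\mu,\tag{5}$$

and we set $\eta=1/c$ and $\delta=\eta\mu/(2H)\le1$.

The first step is to give each player a Lyapunov function that does not depend on the step-sizes. Translate coordinates so that $x^*=0$, and let $f=F-F(0)$. Define

$$\langle y,z\rangle_\pi=\sum_j\frac{\langle y_j,z_j\rangle}{\pi_j},\qquad Q(z)=\langle z,z\rangle_\pi,\qquad\psi_i(z)=\frac{\langle F_i(0),z_i\rangle}{\pi_i},$$

$$\varphi_j(z)=\langle z_j,f_j(z)\rangle,\qquad h_i=\sum_jH_{ij}\varphi_j,\qquad V_i=Q-2\eta h_i,$$

and $U_i(k)=V_i(x^i(k))+\frac\eta2\psi_i(x^i(k))$. Note that $\psi_i(z)\ge0$ when $z_i\in\mathcal X_i$. The term $h_i$ is a Poisson-equation corrector, a device borrowed from stochastic approximation with Markov noise [13].

*Lemma 2:* Under Assumptions 1 and 2 and (5), $U_i(k)\ge\frac12\|x^i(k)\|^2$. Moreover, with $\beta=\beta_{k,i}$,

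$$U_i(k+1)\le(1-\beta-\beta\delta)U_i(k)+\beta\sum_l\bar w_{il}U_l(k)+\beta\xi_i(k),\tag{6}$$

where $\mathbb E[\xi_i(k)\mid\mathcal F_k]=0$ and $|\xi_i(k)|\le2\max_lU_l(k)$.

*Proof:* Let $\varepsilon=\eta H\theta$. By (5), $\varepsilon\le1/130$ and $130\bar\pi\varepsilon^2\le\eta\mu$. We have $\|z\|^2/\bar\pi\le Q(z)\le H\|z\|^2$ and $\eta|h_l(z)|\le\varepsilon\|z\|^2$. Thus

$$\tfrac12\|z\|^2\le V_l(z)\le2H\|z\|^2,\tag{7}$$

which gives the first claim. The Cauchy–Schwarz inequality gives $|h_l(y)-h_l(z)|\le H\theta\|y-z\|(\|y\|+\|z\|)$. Hence, for $0<s\le1$,

$$\begin{aligned}2\eta|h_l(y)-h_l(z)|&\le4\varepsilon\|z\|\|y-z\|+2\varepsilon\|y-z\|^2\\&\le\frac{Q(y-z)}{8s}+64s\bar\pi\varepsilon^2\|z\|^2.\end{aligned}\tag{8}$$

We shall prove (6) with

$$\xi_i(k)=\sum_l(w_{il}(k)-\bar w_{il})\big(U_l(k)+2\eta h_l(x^i(k))\big).$$

This variable has conditional mean zero, and its modulus is at most $\max_lU_l(k)+4\varepsilon\|x^i(k)\|^2\le2\max_lU_l(k)$.

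The case $\beta=0$ is trivial, so let $\beta>0$. Write $z=x^i(k)$, $z'=x^i(k+1)$, $\Delta=z'-z$, $z^l=x^l(k)$, $w_l=w_{il}(k)$ and $\psi=\psi_i$. Put

$$d=\sum_lw_l(z^l-z)-\eta R_if_i(z),\qquad D=\sum_lw_lQ(z^l-z).$$

For every $y$ with $y_i\in\mathcal X_i$, the projection in (2) satisfies

$$\langle\Delta-\beta d,z'-y\rangle_\pi+\beta\eta(\psi(z')-\psi(y))\le0.$$

Take $y=0$ and $y=z$, and use $2\beta\langle d,\Delta\rangle_\pi\le\beta^2Q(d)+Q(\Delta)$. This gives

$$Q(z')+2\beta\eta\psi(z')\le Q(z)+2\beta\langle d,z\rangle_\pi+\beta^2Q(d),\tag{9}$$

$$Q(\Delta)/\beta+2\eta(\psi(z')-\psi(z))\le\beta Q(d).\tag{10}$$

We also have

$$2\langle d,z\rangle_\pi=\sum_lw_lQ(z^l)-Q(z)-D-\frac{2\eta\varphi_i(z)}{\pi_i}$$

and $Q(d)\le2D+2\eta^2\theta^2H\|z\|^2\le2D+2\bar\pi\varepsilon^2\|z\|^2$.

Add $\tau=(1-2\beta)/4$ times (10) to (9). Since $\tau\ge1/8$ and $1/4\le\beta+\tau\le3/8$,

$$\begin{aligned}Q(z')+\frac{Q(\Delta)}{8\beta}+\frac\eta2\psi(z')\le{}&(1-\beta)Q(z)+\beta\sum_lw_lQ(z^l)-\frac{\beta D}4-\frac{2\beta\eta\varphi_i(z)}{\pi_i}\\&+\beta\bar\pi\varepsilon^2\|z\|^2+(1-2\beta)\frac\eta2\psi(z).\end{aligned}$$

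Now apply (8) to $h_i(z')-h_i(z)$ with $s=\beta$, and to each $h_l(z^l)-h_l(z)$ with $s=1$. The terms $Q(\Delta)/(8\beta)$ and $\beta D/4$ absorb the resulting quadratic errors, and we obtain

$$\begin{aligned}U_i(k+1)\le{}&(1-\beta)V_i(z)+\beta\sum_lw_lV_l(z^l)+(1-2\beta)\frac\eta2\psi(z)\\&+2\beta\eta\Big(\sum_lw_lh_l(z)-h_i(z)-\frac{\varphi_i(z)}{\pi_i}\Big)+129\beta\bar\pi\varepsilon^2\|z\|^2.\end{aligned}$$

If $w_l$ is replaced by $\bar w_{il}$, the large bracket equals $-\sum_j\varphi_j(z)\le-\mu\|z\|^2$, by (1) and strong monotonicity. Also,

$$(2\eta\mu-129\bar\pi\varepsilon^2)\|z\|^2\ge\eta\mu\|z\|^2\ge\delta V_i(z)$$

by (7). Since $V_l(z^l)\le U_l(k)$ and $1-2\beta\le1-\beta-\beta\delta$, inequality (6) follows. ■

*Theorem 1:* Let Assumptions 1 and 2 and (5) hold. Put $\gamma_1=\delta/16$ and $\gamma_2=32Nc/\delta$. For all schedules satisfying (3),

$$\mathbb E\,e(k)\le2N\max_iU_i(0)\exp(-\gamma_1S(k)).\tag{11}$$

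Moreover, there is an almost surely finite random variable $C$ such that

$$e(k)\le C\exp\big(-\gamma_1S(k)+\gamma_2a_k\ln k\big)\quad\text{for all }k\ge1.\tag{12}$$

*Proof:* For $u\in\mathbb R_+^N$, define

$$[T_ku]_i=\big(1-(1+\delta)\beta_{k,i}\big)u_i+(1+\delta/2)\beta_{k,i}\max_lu_l.$$

This map preserves order, is positively homogeneous, and does not increase the largest entry. Let $\bar u(k)=T_{k-1}\cdots T_0\mathbf 1$, whose entries are positive.

Set $\rho=(1+\delta/2)/(1+\delta)$ and $M=\max_l\bar u_l(t_s)$. For $k\ge t_s$,

$$\bar u_i(k+1)-\rho M\le\big(1-(1+\delta)\beta_{k,i}\big)(\bar u_i(k)-\rho M).$$

At the end of a finite epoch, therefore, $\bar u_i\le\rho M+\exp(-1)(1-\rho)M\le(1-\delta/8)M$. Thus

$$\max_i\bar u_i(k)\le\exp(-\delta S(k)/8).\tag{13}$$

Next, condition on $\mathcal F_K$ for a fixed $K\le k$, and let $u_i(k)=\|U_i(k)\|_m^2$ in the conditional $L^m$ norm. All moments are finite, because the iterates are bounded at each fixed time. With $\gamma=\delta/(8Nc)$, we claim that

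$$u(k+1)\le T_ku(k)\quad\text{if }m=1\text{ or }2\le m\le\gamma/a_k.\tag{14}$$

Let $A$ be the sum of the first two terms on the right of (6). Convexity gives

$$\|A\|_m^2\le(1-\beta-\beta\delta)u_i(k)+\beta\max_lu_l(k).$$

This proves (14) for $m=1$. For $m\ge2$, we have $\|\xi_i(k)\|_m^2\le4N\max_lu_l(k)$. Lemma 1 then adds at most $4Nm\beta^2\max_lu_l(k)\le\frac12\beta\delta\max_lu_l(k)$, which proves the claim. Taking $m=1$ and $K=0$, and using $e(k)\le2\sum_iU_i(k)$, we get (11).

For (12), we raise the moment as the step-sizes decrease. Let $m_k$ be the largest power of two not exceeding $\max\{1,\gamma/a_k\}$, so that $1/m_k\le2a_k/\gamma$. Let $K_s=\min\{k:m_k\ge2^s\}$, possibly infinite, and let $Y(k)=(U_i(k)^2)_i$. For finite $k$ with $K_s\le k\le K_{s+1}$, (14) and Markov's inequality show that

$$Y(k)\le\Lambda^{2/2^s}\,T_{k-1}\cdots T_{K_s}Y(K_s)\tag{15}$$

fails with probability at most $N/\Lambda$.

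Use (15) in two ways: with $\Lambda=(s+1)^2$ at each finite $k=K_{s+1}$, and with $\Lambda=k^2$ at each $k\ge1$ in $[K_s,K_{s+1})$. By the Borel–Cantelli lemma, almost surely only finitely many of these inequalities fail.

Since $\prod_s(s+1)^{4/2^s}<\infty$ and $\bar u(k)>0$, the first family gives a finite random $C'$ with $Y(K_s)\le C'\bar u(K_s)$ for all finite $K_s$. The second family then gives $Y(k)\le C'k^{4/m_k}\bar u(k)$ for all large $k$. Taking square roots and using (13) yields (12), because $4/\gamma=\gamma_2$. ■

We turn to the lower bounds. The first shows that the term $S(k)$ has the right order for every graph law and every choice of schedules.

*Theorem 2:* Let Assumption 2 and (3) hold, and let $c\ge\mu$. Take $J_i=\mu x_i^2/2$, $\mathcal X_i=[-1,1]$ and $x^i(0)=\mathbf 1$. Then

$$\mathbb E\,e(k)\ge4^{-(H+5)(S(k)+1)}.$$

Also, on every sample path, $e(k)\ge\exp(-6\min_i\sum_{t<k}\beta_{t,i})$.

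*Proof:* All entries stay in $[0,1]$, the projections are inactive, and

$$x_1^i(k+1)\ge(1-2\beta_{k,i})x_1^i(k)+\beta_{k,i}\sum_lw_{il}(k)x_1^l(k).\tag{16}$$

Since $1-2\beta\ge16^{-\beta}$ on $[0,1/4]$, dropping the sum proves the pathwise bound.

Fix an epoch with slow player $j$. Let $\chi_i=\mathbb E_i2^{-\tau_j}$, where $\tau_j$ is the hitting time of $j$ for the chain $\bar W$. Then $\chi_j=1$, and $\sum_l\bar w_{il}\chi_l=2\chi_i$ for $i\ne j$. Jensen's inequality gives $2^{-H}\le\chi_i\le1$.

Put $y_i(k)=\mathbb Ex_1^i(k)$. By (16), $y(k)\ge\lambda\chi$ with $\lambda\ge0$ implies $y(k+1)\ge(1-2\beta_{k,j})\lambda\chi$. Hence, within one epoch, $\min_iy_i$ stays above $16^{-5/4}2^{-H}=2^{-H-5}$ times its starting value. Finally, $\mathbb Ee(k)\ge y_1(k)^2$. ■

To obtain the term $a_k\ln k$, we use a game in which player 1 chooses $y\in[-1,1]$, player 2 chooses $(z,r)\in[-1,1]^2$, and each player $i\ge3$ chooses $x_i\in[-1,1]$. The costs are

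$$J_1=\tfrac12y^2+y(3z+r),\qquad J_2=\tfrac12z^2-3yz+r^2,\qquad J_i=\tfrac12x_i^2.\tag{17}$$

Assumption 1 holds with $\mu=1/2$ and $\theta=5$, and the NE is the origin. Denote by $y_i,z_i,r_i$ the corresponding entries of $x^i$. Initially $r_i=1$ for all $i$, and all other entries are zero.

The idea is that a slow third player remembers an old value of $r$. Rare sequences of link failures pass this value to players 1 and 2 and then amplify it.

Put $u=y_1+\mathrm iz_2$, $v=y_2+\mathrm iz_1$ and $\zeta=(u,v,r_1,r_2)$. Suppose that players 1 and 2 use the step-size $a$ and that $W_k\in\{I,W^{12}\}$. Before projection, (2) maps $\zeta$ to $\zeta+aM_g\zeta$, where $g=0$ or $g=cw$, respectively, and

$$M_g\zeta=\big({-u}+3\mathrm iv-r_1+g(v-u),\ \ g(u-v),\ \ g(r_2-r_1),\ \ {-2r_2}+g(r_1-r_2)\big).$$

The next lemma uses the standard fact that switching can exploit an unstable convex combination of modes [14].

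*Lemma 3:* There are absolute constants $\nu,\kappa\in(0,1]$ and complex-valued linear functionals $\ell_1,\ell_2,\ell_3$ with the following properties.

1) $\max_j|\ell_j(\zeta)|\ge\kappa|r_1|$ for all $\zeta\in\mathbb C^2\times\mathbb R^2$.

2) If $cw\ge1$, then for all $a>0$, $j$ and $\zeta$,
$$\max_{g\in\{0,cw\}}|\ell_j(\zeta+aM_g\zeta)|\ge(1+\nu a)|\ell_j(\zeta)|.$$

*Proof:* Define the quadratic polynomial

$$\Phi_\zeta(\sigma)=(6\mathrm i\sigma-8)(u+\sigma v)-Ar_1-Br_2,$$

where $A=2\sigma^2+3\mathrm i\sigma-1$ and $B=\sigma+3\mathrm i$. Suppose that $g(\sigma^2-1)=B$, and let $\lambda=(\sigma-1)g-1$. From $A=\sigma B+\sigma^2-1$ and $\sigma A-B=(\sigma^2-1)(2\sigma+3\mathrm i)$, we get

$$\lambda\sigma=3\mathrm i+g-\sigma g,\qquad(\lambda+g)A-gB=6\mathrm i\sigma-8,\qquad(\lambda+2+g)B=gA.$$

Comparing the coefficients of $u,v,r_1,r_2$ now shows that $\Phi_{M_g\zeta}(\sigma)=\lambda\Phi_\zeta(\sigma)$.

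For $g>0$, one of the two roots $\sigma$ gives

$$\lambda=\sqrt{g^2+\tfrac14+3\mathrm ig}-g-\tfrac12,$$

with the principal square root. The real part $X$ of this square root satisfies $X^2-9g^2/(4X^2)=g^2+1/4$, and the left side increases with $X$. Hence $\operatorname{Re}\lambda>0$ exactly when $(2g+1)^2<9g$, that is, when $1/4<g<1$.

Take $(g_1,g_2,g_3)=(1/3,1/2,2/3)$, with corresponding $\sigma_j$ and $\lambda_j$. Put $\ell_j(\zeta)=\Phi_\zeta(\sigma_j)$ and $\nu=\min\{1,\min_j\operatorname{Re}\lambda_j\}$. The map $M_{g_j}$ is a convex combination of $M_0$ and $M_{cw}$. So the maximum in 2) is at least $|1+a\lambda_j||\ell_j(\zeta)|$, which proves 2).

The $\sigma_j$ are distinct, because $\sigma$ determines $g$. By Lagrange interpolation, $\Phi_\zeta(-4\mathrm i/3)$ is a fixed linear combination of the $\ell_j(\zeta)$. Its real part is $5r_1/9$, which proves 1). ■

*Theorem 3:* Let Assumptions 2 and 3 and (3) hold, and let $c\ge1/w$. In the game (17), let player 3 use any schedule $b_k\in[0,a_k]$, and let the other players use $a_k$. There are an absolute constant $\gamma_3>0$ and a constant $\gamma_4>0$ depending only on $q$ such that, almost surely, one of the following holds for every sufficiently large $K$.

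1) A played strategy hits the boundary: $|y_1(k)|=1$ or $|z_2(k)|=1$ for some $k\in[K/2,K]$.

2) $\displaystyle\max_{K/2\le k\le K}e(k)\ge\gamma_3\exp\big(-5S(K)+\gamma_4a_K\ln K\big)$.

In particular, if the exponent in 2) is unbounded above, then almost surely the boundary is hit infinitely often.

*Proof:* All entries stay in $[-1,1]$. Since $c\ge2$ and $a_k\le1/(4c)$, every $r_i$ stays in $[0,1]$, and the projection never acts on $r_2$. Moreover, $r_3(k+1)\ge(1-cb_k)r_3(k)$. By (4), for $k\le K$,

$$r_3(k)\ge\exp\Big(-2c\sum_{t<K}b_t\Big)\ge\rho_K:=\exp\big(-\tfrac52(S(K)+1)\big).\tag{18}$$

Let $L=\lfloor\ln K/(4\ln(1/q))\rfloor$. Place at least $K/(4L)-2$ disjoint blocks of $2L$ iterations in $[K/2,K]$. In each block, prescribe graphs as follows.

- For the first $L$ iterations, prescribe $W^{13}$.
- Then choose $j$ maximizing $|\ell_j(\zeta)|$ at the current state. At each remaining iteration, prescribe whichever of $I$ and $W^{12}$ attains the maximum in part 2) of Lemma 3, breaking ties by a fixed rule.

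Each prescription depends only on the past. Conditionally on the history before a block, the random graphs therefore follow all its prescriptions with probability at least $q^{2L}\ge K^{-1/2}$. The probability that no block succeeds is at most $(1-K^{-1/2})^{K/(4L)-2}$, which is summable in $K$. Thus, almost surely, some block succeeds for every large $K$. This is the long-run argument of Erdős and Rényi [15].

Suppose that 1) fails. In the first half of a successful block,

$$r_1(k+1)=(1-cwa_k)r_1(k)+cwa_kr_3(k).$$

If $La_K\ge1$, then $cw\ge1$ and (18) give $r_1\ge(1-\exp(-La_K))\rho_K\ge\rho_K/2$ at the midpoint. In the second half, the projections do not change $\zeta$, since otherwise 1) would hold. By Lemma 3, at the end of the block,

$$|\ell_j(\zeta)|\ge\tfrac12\kappa\rho_K(1+\nu a_K)^L\ge\tfrac12\kappa\rho_K\exp(\nu La_K/2).$$

At that time, $e(k)$ is thus at least an absolute constant times $\rho_K^2\exp(\nu La_K)$. If $La_K<1$, a bound of the same form follows from $e(K)\ge r_3(K)^2\ge\rho_K^2$. This proves 2) with $\gamma_4=\nu/(4\ln(1/q))$. The last statement follows because $e(k)\le N+1$. ■

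We can now answer Problem 1.

*Corollary 1:* Let Assumption 2 and (3) hold.

1) Let Assumption 1 and (5) hold, and let $\sum_k\alpha_{k,i}=\infty$ for all $i$. Then $e(k)\to0$ in mean. If $\sup_ka_k\ln k<\infty$, then also $e(k)\to0$ almost surely. The condition on the sums cannot be dropped for any player.

2) Let Assumption 3 hold, $c\ge1/w$, and $\sup_ka_k\ln k=\infty$. There is a nonincreasing $b_k\le a_k$ with $\sum_kb_k=\infty$ and $\sum_kb_k^2<\infty$ for which the play in Theorem 3 almost surely hits the boundary infinitely often. If also $c\ge c_1$, the same iterates converge to the NE in mean square.

3) Let Assumption 1 and (5) hold. Let $\alpha_{k,i}=C_i/(k+1)^{p_i}$ with $0<C_i\le1/(4c)$ and $0\le p_i<1$, and put $p=\max_ip_i$. Then almost surely $e(k)=O(\exp(-\gamma'k^{1-p}))$ for some constant $\gamma'>0$. The power $1-p$ cannot be increased.

*Proof:* Parts 1) and 3) follow from Theorems 1 and 2 together with (4).

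For 2), let $K_0=0$ and $n_0=1$. Choose $K_1<K_2<\cdots$ so that

$$a_{K_s}\ln K_s\ge s^2,\qquad n_s:=K_s-K_{s-1}\ge\max\{2n_{s-1},\ln K_s\}.$$

Set $b_k=1/n_s$ for $K_{s-1}\le k<K_s$. This sequence is nonincreasing, and $b_k\le1/\ln K_s\le a_{K_s}\le a_k$. Also, $\sum_{k<K_s}b_k=s$ and $\sum_kb_k^2=\sum_s1/n_s<\infty$. By (4), the exponent in Theorem 3 at $K=K_s$ is at least $\gamma_4s^2-5cs$, which tends to infinity. Mean-square convergence follows from (11). ■

*Remark 2:* In stochastic approximation with bounded additive noise, $\alpha_k\ln k\to0$ is a classical sufficient condition on the step-size [16]. The mechanism here is different. The noise vanishes at the NE, and a common fixed step-size converges linearly by part 3) of Corollary 1. The barrier also disappears on a fixed graph, where $\xi_i(k)=0$ in (6). It arises from the combination of random links and different time scales.

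*Remark 3:* Three players are necessary. Let $N=2$ and assume (5), with $x^*=0$. Fix an epoch with slow player $j$, and let $i$ be the other player. Since $\alpha_{k,i}\le\mu/(520\theta^2)$, strong monotonicity in the player's own variable gives, with $\beta'=\beta_{k,i}w_{ij}(k)$,

$$\|x_i^i(k+1)\|\le(1-\beta'-\tfrac12\alpha_{k,i}\mu)\|x_i^i(k)\|+\beta'\|x_i^j(k)\|+\alpha_{k,i}\theta\|x_j^i(k)\|.$$

The estimate $x_j^i$ changes only by averaging with $x_j^j$. Hence $\|x^i(k)\|$ is at most a constant times

$$G(k)=\max\Big\{\|x^i(t_s)\|,\ \max_{t_s\le t\le k}\|x^j(t)\|\Big\}.$$

By (2), $G(k+1)\le(1+C''\beta_{k,j})G(k)$ for a constant $C''$. Since $j$ is slow, $e(k)$ is at most a constant times $e(t_s)$ throughout the epoch. By (11), $\sum_se(t_s)<\infty$ almost surely. So for two players, divergent sums suffice for almost sure convergence.

**Examples:** Consider the game (17) on the path 2–1–3, where each link has weight $1/2$ and fails independently with probability $1/2$. Let $c\ge c_1$. Players 1 and 2 use the fixed step-size $a=1/(4c)$, and player 3 uses $b_k=\min\{a,C_3/(k+1)\}$. By (4),

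$$\tfrac45cC_3\ln k-O(1)\le S(k)\le cC_3\ln k+O(1).$$

For every $C_3>0$, the mean-square error decays at least polynomially. If $C_3>5\gamma_2a/(4c\gamma_1)$, the iterates converge almost surely. If $C_3<\gamma_4a/(5c)$, they almost surely fail to converge.

The second example shows that the consensus term is what makes coordination unnecessary. Run full-information projected gradient play for $F(y,z)=(y+3z,\ z-3y)$ on $[-1,1]^2$, starting from $(1,1)$. Phase $s\ge1$ lasts $2\cdot24^s$ iterations. In it, one player uses the step-size $24^{-s}$ and the other uses $24^{-s-1}$, with the roles alternating between phases. Both schedules are nonincreasing and square-summable, and both have infinite sums.

The slower player moves by at most $1/3$ during a phase. If it starts at $\pm1$, the faster player's gradient keeps one sign and has modulus at least one, so that player ends the phase at $\pm1$. By induction, the play never converges. In contrast, once these schedules are below $1/(4c)$, they make (2) converge almost surely in the same game, for every graph law satisfying Assumption 2 and every $c\ge c_1$.

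**Conclusion:** For strongly monotone Lipschitz games and a gain $c\ge c_1$, the DSFB algorithm over i.i.d. graphs tolerates arbitrary deterministic schedules that are bounded by $1/(4c)$ and have infinite sums, as far as mean-square convergence is concerned. With three or more players and independent link failures, $1/\ln k$ is the largest order of a nonincreasing step-size bound that also guarantees almost sure convergence. The constants in our upper and lower exponents do not match, and $c_1$ is not optimized. For $\bar W=\mathbf 1\mathbf 1^T/N$, it has order $N\theta^2/\mu$, compared with $\theta^2/\mu$ in [1]. Whether the gain of [1] suffices for arbitrary schedules remains open.
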